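\documentclass{amsart}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\T}{\mathcal T}

\title[Two trees with the same pairwise distributions]{A short proof that pairwise sequence comparisons can fit two different trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Distance methods in phylogenetics see an alignment only through its pairs of sequences. Steel showed that this can be too little to determine the tree when substitution rates follow a gamma distribution of unknown shape. Under the equal input model, for any two shape parameters, any binary tree with at least four leaves can be given the same pairwise distributions as some other tree. We give a short and self-contained proof of this theorem. For four leaves we write down all ten branch lengths, and their positivity follows from three instances of concavity. Larger trees are then obtained by duplicating one leaf at a time.
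\end{abstract}
\maketitle

\section{Introduction}

A method of tree reconstruction can only be consistent if the tree is determined by the part of the data that the method uses. For distance methods, that part is the joint distribution of states at each pair of leaves. Steel \cite{ste} proved that these distributions need not determine the tree when rates across sites are gamma distributed, and that the ambiguity occurs for every two distinct values of the shape parameter. The full distribution of site patterns behaves better: for DNA sequences it identifies both the tree and the shape \cite{all}.

In this paper we give a simpler proof of Steel's theorem. From \cite{ste} we keep the reduction to a power transformation of distances, and the plan of treating four leaves first and then expanding each leaf into a short clock-like subtree. The main work in \cite{ste} is the four-leaf case. There, the branch lengths of one tree are made to satisfy a system of seven conditions. The second tree is obtained from a realization theorem that allows negative pendant lengths, and these are made positive by taking a parameter sufficiently large.

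We instead choose the six \emph{distances} first, taking two of them equal, and we apply the transformation in its concave direction. The branch lengths of both trees can then be read off, and concavity alone makes them positive. No realization theorem or asymptotic estimate is needed. A one-leaf induction replaces the lemma on clock-like trees in \cite{ste}.

Some related work should be mentioned. Baake \cite{baa} had earlier found two trees with equal pairwise distributions in a model with invariable sites. The idea of viewing a wrong distance correction as a concave or convex function of the true distance appears in Susko, Inagaki and Roger \cite{sus}. McTavish, Steel and Holder \cite{mct} developed it, using quartets in which two equal distances are compared with two unequal ones, as they are below. Those two papers show that distance methods can prefer a wrong tree, whereas the theorem here requires an exact fit.

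\section{Definitions and observations}

A \emph{binary phylogenetic $X$--tree} is an unrooted tree with leaf set $X$ whose other vertices all have degree three. A \emph{cherry} is a pair of leaves with a common neighbour. Every such tree with at least four leaves has a cherry, found at either end of a longest path. We write $ij|pq$ for the four-leaf tree with cherries $\{i,j\}$ and $\{p,q\}$.

Given branch lengths $l$ on a tree $\T$, let $l_{ij}$ be the length of the path between leaves $i$ and $j$. When a site evolves on $\T$ under a model with $r$ states, let $J_{ij}$ be the $r\times r$ matrix whose $\mu\nu$--entry is the probability of state $\mu$ at leaf $i$ and state $\nu$ at leaf $j$. Primes denote the same quantities for a second tree $\T'$.

We will use one elementary observation. If $g$ is strictly concave, then its increment over an interval of fixed length strictly decreases as the interval moves to the right. So if $g$ is strictly concave on $[0,\infty)$ and $g(0)=0$, then
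\begin{equation}
\label{conc}
g(6)+g(8)<2g(7),\qquad g(4)+g(10)<g(6)+g(8),\qquad g(8)<2g(4).
\end{equation}

\section{Results}

Fix a row vector $\pi$ of $r\geq 2$ positive state frequencies, and put $\Pi={\rm diag}(\pi)$ and $\gamma=1-\sum_\mu\pi_\mu^2>0$. The \emph{equal input model} is the stationary reversible process with rate matrix $R=(\mathbf 1\pi-I)/\gamma$, where $\mathbf 1$ is a column of ones. With this scaling, length is measured in expected substitutions. As $\mathbf 1\pi$ is idempotent, a site evolving at rate $\lambda$ has joint distribution
$$\Pi\exp(\lambda l_{ij}R)=\pi^{\top}\pi+e^{-\lambda l_{ij}/\gamma}\,(\Pi-\pi^{\top}\pi)$$
at leaves $i$ and $j$. Averaging over a gamma distribution for $\lambda$, with mean $1$ and shape $k$, gives
\begin{equation}
\label{J}
J_{ij}=\pi^{\top}\pi+\Big(1+\frac{l_{ij}}{k\gamma}\Big)^{-k}(\Pi-\pi^{\top}\pi).
\end{equation}

\begin{theorem}[Steel \cite{ste}]
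\label{main}
Fix an equal input model on $r\geq2$ states and two distinct shape parameters $k,k'>0$. Let $\T$ be any binary phylogenetic $X$--tree with $|X|\geq4$. Then there is a binary phylogenetic $X$--tree $\T'$, topologically distinct from $\T$, and there are strictly positive branch lengths $l$ on $\T$ and $l'$ on $\T'$, such that $(\T,l,k)$ and $(\T',l',k')$ give $J_{ij}=J'_{ij}$ for all $i,j\in X$.
\end{theorem}

{\bf Remarks:} The numbers in the proof are suggested by the four-point condition \cite{bun}. Of the three ways to split four leaves into two pairs, the split into cherries has the smallest sum of distances, and the other two sums are equal. We give the three splits the distances $(2m,2m)$, $(6,8)$ and $(4,10)$, so that the last two sums are tied. A concave transformation pushes the third sum below the second, and $m$ is chosen so that the first two become tied instead.

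\medskip
{\em Proof of Theorem~\ref{main}:}

\noindent Let
$$g(x)=k'\gamma\Big[\Big(1+\frac{x}{k\gamma}\Big)^{k/k'}-1\Big].$$
This is a continuous increasing bijection of $[0,\infty)$ with $g(0)=0$, and it is strictly concave when $k<k'$. By (\ref{J}), the matrices $J_{ij}$ and $J'_{ij}$ agree for all $i,j$ exactly when
\begin{equation}
\label{goal}
l'_{ij}=g(l_{ij})\quad\mbox{for all distinct } i,j\in X.
\end{equation}
We use induction on $|X|$.

\medskip
{\bf The case $|X|=4$:} We may assume that $k<k'$. Indeed, all four-leaf binary trees are the same up to relabelling, so a single pair of distinct trees with equal $J$ matrices settles this case for both orders of the two shape parameters. Take $\T=12|34$ and $\T'=13|24$, and put
$$a=\frac{g(4)}{2},\quad b=\frac{g(10)}{2},\quad c=\frac{g(8)+g(6)}{2},\quad w=\frac{g(8)-g(6)}{4},\quad m=\frac{g^{-1}(c)}{2}.$$
Assign the following lengths to the four pendant edges and the interior edge.
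$$\begin{array}{c|ccccc}
 & \mbox{leaf }1 & \mbox{leaf }2 & \mbox{leaf }3 & \mbox{leaf }4 & \mbox{interior}\\ \hline
\T=12|34 & m-2 & m+2 & m-1 & m+1 & 7-2m\\
\T'=13|24 & a-w & b+w & a+w & b-w & c-a-b
\end{array}$$
Since $g$ is increasing, the three inequalities in (\ref{conc}) give, in turn,
$$6<2m<7,\qquad a+b<c,\qquad 0<w<a<b.$$
Thus all ten lengths are positive. Adding them along paths gives the following distances.
$$\begin{array}{c|cccccc}
ij & 12 & 34 & 14 & 23 & 13 & 24\\ \hline
l_{ij} & 2m & 2m & 6 & 8 & 4 & 10\\
l'_{ij} & c & c & c-2w & c+2w & 2a & 2b
\end{array}$$
By the definitions of $a,b,c,w$ and $m$, each entry of the last row is $g$ of the entry above it. This is (\ref{goal}).

\medskip
{\bf The case $|X|>4$:} Choose a cherry $\{x,y\}$ of $\T$. Delete $y$ and suppress the resulting vertex of degree two, to obtain a tree $\T_0$. By induction there is a binary tree $\T_0'\neq\T_0$, with positive lengths on both trees, for which (\ref{goal}) holds on $X-\{y\}$.

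Take $\delta>0$ so small that $\delta$ and $\delta'=g(2\delta)/2$ are less than the lengths of the pendant edges at $x$ in $\T_0$ and $\T_0'$, respectively. In $\T_0$, attach $y$ by an edge of length $\delta$ to the point at distance $\delta$ from $x$. This recovers $\T$. Do the same in $\T_0'$ with $\delta'$, and call the result $\T'$. All lengths are positive, and $\T'\neq\T$ because $\T_0'\neq\T_0$.

In each tree the old distances are unchanged, and every other leaf is as far from $y$ as from $x$. So (\ref{goal}) only needs checking for the pair $x,y$, where $l'_{xy}=2\delta'=g(2\delta)=g(l_{xy})$. \hfill$\square$

\section{Concluding comments}

The proof uses no property of $g$ beyond those listed after its definition. We may therefore apply the four-leaf construction to $x\mapsto g(\epsilon x)$ and then multiply the lengths on $\T$ by $\epsilon$. The distances on the two quartets are then at most $10\epsilon$ and $g(10\epsilon)$, and the induction creates no longer edge. Hence Theorem~\ref{main} holds with all branch lengths as small as we please.

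Steel \cite{ste} ended with two questions. The first was whether the theorem extends to every general time-reversible rate matrix. Wu and Susko \cite{wu} showed that it does not, since for generic rate matrices the pairwise distributions identify the model.

The second was whether $\T'$ can be prescribed arbitrarily. Condition (\ref{goal}) shows that it cannot. On five leaves, let $\T$ have cherries $\{1,2\},\{4,5\}$ and let $\T'$ have cherries $\{2,3\},\{1,5\}$. Both trees induce $23|45$, and they differ on each set of four leaves containing $1$. Suppose that (\ref{goal}) holds. Then $l_{24}+l_{35}=l_{25}+l_{34}$, and this equation persists when $g$ is applied to each term. As $g$ is strictly concave or strictly convex, $\{l_{24},l_{35}\}=\{l_{25},l_{34}\}$. So $l_{pq}=l_{ps}$ for some distinct $p,q,s\in\{2,3,4,5\}$. Since $g$ is increasing, the quantity
$$(l_{pq}+l_{1s})-(l_{ps}+l_{1q})$$
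has the same sign for $l'$ as for $l$. But it is negative, positive or zero according as the induced quartet is $pq|1s$, $ps|1q$ or $1p|qs$. The two trees therefore agree on $\{1,p,q,s\}$, a contradiction. It would be interesting to describe exactly which pairs of topologies can occur.

\end{document}
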